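# A Short Proof of the Corner Extension of the Fundamental Theorem of Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown, Gedlaman, and Martinez proved that if a separable lexicographic objective attains its minimum over an affine space, then it does so at a corner, provided that each variable has a breakpoint and that the objective satisfies a monotonicity condition on line segments. We prove this theorem in one paragraph, using a single segment centered at an optimal solution. The proof needs no ratio test, case analysis, or induction, and it works under a weaker monotonicity condition. For three-piece linear objectives whose constraints have a nonnegative solution, we also give a short proof that optimal corners correspond exactly to the basic optimal solutions of a lexicographic linear program.

**Key words:** Linear Programming, Lexicographic Optimization, Corner Solutions, Piecewise Linear Functions

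## 1 Introduction

A linear program (LP) in standard form asks for the minimum of $c^Tx$ over

$$\mathcal P=\{x: Ax=b,\ x\ge 0\},$$

where $A\in\mathbb R^{m\times n}$. When the minimum is attained, it is attained at a point whose nonzero components select linearly independent columns of $A$. This fact lets the simplex method restrict its attention to finitely many points.

With several ranked objectives, values are compared *lexicographically*: $u<_L v$ if the first nonzero entry of $v-u$ is positive. We write $\mathbb R^p_L$ for $\mathbb R^p$ with this total order. Brown, Gedlaman, and Martinez [1] study the multiple objective program

$$\min\{F(x):Ax=b\},\qquad F:\mathbb R^n\to\mathbb R^p_L, \tag{MOP}$$

in which $F$ may be nonlinear and discontinuous. They replace the value zero by a set of breakpoints for each variable, and basic solutions by *corners*. Their main result, Theorem 3 of [1], gives conditions under which some corner is optimal. A journal article with Holder followed [2]. Our statements and comparisons refer to [1], as we have not consulted the full text of [2].

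The proof in [1] moves from an optimal solution along a null vector of $A$ until another variable reaches a breakpoint, as in the textbook proof for LP [3]. We keep that move, but stop at the first breakpoint in *either* direction. The step and its reflection then form a segment that has an optimal midpoint and to which the monotonicity hypothesis applies. The objective must be constant on such a segment.

The ingredients are classical. Starting from a solution of minimal support is a familiar device for linear programs [4, 5], and Mangasarian [6] studies such solutions for concave programs. Taking a step of least absolute value is folklore in arguments of Carathéodory type. Our contribution is the observation that these two choices dispose of all the technical steps in [1]. For other extensions of the fundamental theorem, to minimization over polyhedra, see Tardella [7].

Section 2 contains the proof, and Section 3 treats the remaining results of [1]. No cited result is used in our proofs. For an index set $J$, the symbols $x_J$ and $A_J$ denote the components of $x$ and the columns of $A$ indexed by $J$. An empty set of columns is linearly independent.

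## 2 Corners and the Extended Fundamental Theorem

We first recall the statement being extended. It is recovered at the end of this section.

**Definition 1 (Basic Solution)** *A point $x\in\mathcal P$ is* basic *if the columns of $A$ indexed by $\{j:x_j\neq0\}$ are linearly independent.*

**Theorem 1 (Fundamental Theorem of LP)** *If $c^Tx$ attains its minimum over $\mathcal P$, then some basic solution is optimal.*

The following terminology comes from [1]. A function on an interval is **strongly monotonic** if it is constant, strictly increasing, or strictly decreasing. Let $F$ be **separable**, so that its components have the form

$$F_i(x)=\sum_{j=1}^n f_{(i,j)}(x_j),\qquad i=1,\dots,p.$$

The breakpoints of the $j$th variable form the set

$$H_j=\{h\in\mathbb R:\text{some } f_{(i,j)} \text{ is strongly monotonic on no open interval containing } h\}.$$

Each $H_j$ is closed, because its complement is the intersection of $p$ unions of open intervals. Call the component $x_j$ **cornered** if it lies in $H_j$, and put

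$$\nu(x)=\{j:x_j\in H_j\},\qquad \beta(x)=\{j:x_j\notin H_j\}.$$

**Definition 2 (Corner)** *A feasible point $x$ of (MOP) is a* corner *if $A_{\beta(x)}$ has linearly independent columns.*

**Definition 3 (Strong Linear Monotonicity)** *$F$ is* strongly linearly monotonic over $S$ *if its restriction to each closed line segment contained in $S$ is strongly monotonic.*

Values of $F$ are compared lexicographically here. This also covers the reading in which every $F_i$ is required to be strongly monotonic on the segment, since the first nonconstant $F_i$ then decides all comparisons.

Finally, let

$$Q(x)=\{y:Ay=b,\ \nu(y)=\nu(x)\},$$

and let $Q$ be the union of the closures $\overline{Q(x)}$ over all optimal solutions $x$ that are not corners. These are the sets used in [1], where $y$ is written as $x+\alpha q$ with $Aq=0$ and $\alpha>0$. We can now prove the main theorem of [1].

**Theorem 2 (Corner Theorem)** *Let $F$ be separable and strongly linearly monotonic over $Q$, and let every $H_j$ be nonempty. If (MOP) has an optimal solution, then some corner is optimal.*

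**Proof:** Choose an optimal $x$ with as many cornered components as possible, and suppose that it is not a corner. Then $Aq=0$ for some $q\ne0$ with $q_{\nu(x)}=0$. For every real $t$, the point $x+tq$ is feasible and $\nu(x+tq)\supseteq\nu(x)$, with strict inclusion exactly when $t$ lies in

$$T=\bigcup_{j:\,q_j\ne0}\{t:x_j+tq_j\in H_j\}.$$

In particular, $0\notin T$. Since the $H_j$ are closed and nonempty, so is $T$, and it has an element $s$ of least absolute value. For $|t|<|s|$ we have $\nu(x+tq)=\nu(x)$, so the segment from $x-sq$ to $x+sq$ lies in $\overline{Q(x)}\subseteq Q$. On this segment $F$ is strongly monotonic and is minimized at the midpoint, so it is constant. Thus $x+sq$ is optimal and has more cornered components than $x$, a contradiction. ■

For comparison, the argument in [1] has five stages:

1. It orients $q$ toward a breakpoint.
2. It computes a forward step from two infima of ratios.
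3. It constructs a separate backward step and joins the two resulting intervals of monotonicity.
4. It compares the objectives one at a time.
5. It repeats the construction until a corner is reached.

The choice of $s$ replaces the first three stages. The fourth disappears because a strictly monotonic function with values in any totally ordered set has no interior minimum. The choice of $x$ replaces the fifth.

The proof uses monotonicity only through the following condition, which is implied by the hypothesis on $Q$.

> **(M)** If $x$ is optimal and not a corner, $Aq=0$, and $\nu(x+tq)=\nu(x)$ for all $|t|<1$, then $t\mapsto F(x+tq)$ is strongly monotonic on $[-1,1]$.

**Theorem 3** *Let $H_1,\dots,H_n$ be arbitrary nonempty closed subsets of $\mathbb R$, and define $\nu$, $\beta$, and corners from them. Let $F$ map $\mathbb R^n$ into a totally ordered set and satisfy (M). If $F$ attains its minimum over $\{x:Ax=b\}$, then it does so at a corner.*

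**Proof:** Use the proof of Theorem 2, applying (M) to $x$ and $sq$ in place of the inclusion in $Q$. ■

Condition (M) is easy to check for piecewise linear objectives. Suppose that $F$ is separable, that each $H_j$ is finite, and that each $f_{(i,j)}$ is continuous and is affine on every interval missing $H_j$. Take $x$ and $q$ as in (M), and let $t$ range over $(-1,1)$. For $j\in\nu(x)$, the value $x_j+tq_j$ stays in a finite set, so $q_j=0$. For $j\in\beta(x)$, it stays in an interval missing $H_j$. By continuity, $F(x+tq)=u+tv$ on $[-1,1]$ for fixed vectors $u$ and $v$. This function is constant if $v=0$ and is otherwise strictly monotonic in $\mathbb R^p_L$. Hence (M) holds.

To obtain Theorem 1, set

$$D_0(x)=\sum_{j=1}^n\max\{0,-x_j\},\qquad F(x)=(D_0(x),\,c^Tx).$$

Then $H_j=\{0\}$ and (M) holds. When $\mathcal P\ne\emptyset$, the optimal solutions of (MOP) are those of the LP, and the optimal corners are the basic optimal solutions. Theorem 3 therefore gives Theorem 1.

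The weaker condition matters in this deduction. If $A=[1,\,-1]$, $b=0$, and $c=0$, then $(1,1)$ is optimal and is not a corner, and $Q$ is the whole feasible line. On that line, $F(t,t)=(2\max\{0,-t\},0)$ is not strongly monotonic. So the hypothesis on $Q$, read literally, can fail for a linear program, whereas (M) holds for all of them.

## 3 Corners as Basic Solutions of a Linear Program

Theorems 4 and 5 of [1] relate a piecewise linear problem with two objectives to an LP. Midpoints shorten this argument as well, and they allow any number of objectives. The reformulation by deviation variables is standard in goal programming. For the simplex theory of a single convex piecewise linear objective, see Fourer [8].

For $1\le i\le p$ and $1\le j\le n$, take weights $c^-_{ij},c^+_{ij}>0$ and thresholds $h^-_{ij}\le h^+_{ij}$, where $h^-_{ij}$ may be $-\infty$ and $h^+_{ij}$ may be $+\infty$. Define

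$$\gamma_{ij}(x)=\max\{0,h^-_{ij}-x_j\},\qquad \rho_{ij}(x)=\max\{0,x_j-h^+_{ij}\}.$$

The objectives are the sums of three-piece linear functions

$$D_i(x)=\sum_{j=1}^n\big(c^-_{ij}\gamma_{ij}(x)+c^+_{ij}\rho_{ij}(x)\big).$$

Let $O_1$ be the optimal set of (MOP) for $F=(D_0,D_1,\dots,D_p)$. Here $H_j$ consists of $0$ and the finite thresholds $h^\pm_{ij}$. By Section 2, condition (M) holds, so $O_1$ contains a corner whenever it is nonempty.

Let $O_2$ be the optimal set of the linear program in $(x,\gamma,\rho)$ that lexicographically minimizes

$$\Big(\sum_{j=1}^n\big(c^-_{ij}\gamma_{ij}+c^+_{ij}\rho_{ij}\big)\Big)_{i=1}^p$$

subject to

$$Ax=b,\qquad x_j+\gamma_{ij}\ge h^-_{ij},\qquad x_j-\rho_{ij}\le h^+_{ij},\qquad x,\gamma,\rho\ge0.$$

Constraints with an infinite threshold are omitted. For $p=1$ this is the ordinary LP of [1], and we use the same map $P(x)=(x,\gamma(x),\rho(x))$.

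**Theorem 4** *If $\mathcal P\neq\emptyset$, then $P$ is a bijection from $O_1$ onto $O_2$.*

**Proof:** Since $D_0$ is ranked first, $O_1$ is the set of minimizers of $(D_1,\dots,D_p)$ over $\mathcal P$. A triple $(x,\gamma,\rho)$ is feasible exactly when $x\in\mathcal P$, $\gamma\ge\gamma(x)$, and $\rho\ge\rho(x)$. The weights are positive, so for fixed $x\in\mathcal P$ the unique best triple is $P(x)$, and its cost is $(D_1(x),\dots,D_p(x))$. Hence $O_2=P(O_1)$. The map is injective because its first block is $x$. ■

To speak of basic solutions, add slack variables and write the feasible region as $\{y\ge0:Uy=r\}$. A feasible $y$ is nonbasic exactly when some nonzero null vector $z$ of $U$ vanishes wherever $y$ does. Equivalently, $y$ is the midpoint of two distinct feasible points $y\pm\varepsilon z$. The slacks are affine functions of $(x,\gamma,\rho)$, so this midpoint test can be applied directly to triples.

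**Theorem 5** *If $\mathcal P\ne\emptyset$, then $x\in O_1$ is a corner if and only if $P(x)$ is a basic optimal solution.*

**Proof:** By Theorem 4, $P(x)$ is optimal. If it is the midpoint of two feasible triples, their costs are $v\pm w$, where $v$ is the optimal cost. Neither cost is less than $v$, so $w=0$. Both triples are therefore optimal and lie in the image of $P$. It follows that $P(x)$ is nonbasic exactly when some $q\ne0$ with $Aq=0$ satisfies

$$x\pm q\ge0,\qquad P(x+q)+P(x-q)=2P(x). \tag{1}$$

Condition (1) forces $q_{\nu(x)}=0$. Indeed, if $x_j=0$, the inequalities give $q_j=0$. If $x_j$ equals $h^-_{ij}$ or $h^+_{ij}$, the $\gamma_{ij}$ or $\rho_{ij}$ component of the equation reads $|q_j|=0$.

Conversely, every sufficiently small $q$ with $q_{\nu(x)}=0$ satisfies (1), because for $j\in\beta(x)$ we have $x_j>0$ and the functions $\gamma_{ij},\rho_{ij}$ are affine near $x$. Thus $P(x)$ is nonbasic exactly when $A_{\beta(x)}$ has a nonzero null vector, that is, when $x$ is not a corner. ■

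Both parts of [1] thus follow from examining segments centered at an optimal solution. When $\mathcal P\neq\emptyset$, the last two theorems also address the questions that close that paper: basic optimal solutions do map back to optimal corners, and the correspondence extends to more than two objectives if the linear program is itself allowed to be lexicographic.
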